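# On the Complexity of Approximating Return Densities in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately the return densities of a finite Markov decision process (MDP) can be computed in supremum norm from $n$ evaluations of the distribution and quantile functions of its rewards. The hypotheses are those of Gerstenberg, Neininger and Spiegel (2024): the rewards have a bounded moment of order $\alpha$, and the return densities are $\tau$-Hölder.

The optimal deterministic error is $n^{-\tau}$ for $\alpha\ge\tau$ and $n^{-\tau/(1+\tau-\alpha)}$ for $\alpha<\tau$. Heavy tails therefore affect the exponent exactly when the moment order falls below the Hölder exponent. Randomised algorithms are polynomially better for all $\alpha$ and $\tau$, and their optimal exponent has a second transition at $\alpha=\tau-1/2$. The lower bounds come from explicit MDPs with one unknown reward distribution. They are attained by dynamic programming with stratified rewards.

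## 1 Introduction

Distributional reinforcement learning studies the whole law of the discounted return, see Bellemare et al. (2023). For a fixed policy and a known model, this law is approximated by *distributional dynamic programming* (DDP). Gerstenberg, Neininger and Spiegel (2024), henceforth GNS, extended DDP to continuous and heavy-tailed rewards. Their algorithms access the rewards only by evaluating cumulative distribution functions (CDFs) and quantile functions (QFs).

One of their results is a uniform error bound for return densities. It is obtained by passing from a Wasserstein distance to the Kolmogorov–Smirnov distance and then taking difference quotients. With $n$ evaluations it guarantees an error $n^{-\rho}$, where $\rho<1/4$ and $\rho\to0$ as the tails become heavier. This route goes back to Devroye and Neininger (2002) and Knape and Neininger (2008). The latter state exponents approaching $\tau/(1+\tau)$ for a class of perpetuities with bounded coefficients, and report experiments suggesting better accuracy.

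The purpose of this paper is to find the best possible exponent under the hypotheses of GNS. If the rewards have a moment of order $\alpha$ and the return densities are $\tau$-Hölder, the answer is as follows.

| | $\alpha\ge\tau$ | $\tau-\frac12\le\alpha<\tau$ | $\alpha<\tau-\frac12$ |
|---|---|---|---|
| deterministic | $\tau$ | $\dfrac{\tau}{1+\tau-\alpha}$ | $\dfrac{\tau}{1+\tau-\alpha}$ |
| randomised | $\tau+\frac12$ | $\alpha+\frac12$ | $\dfrac{2\tau(1+\alpha)}{1+2\tau}$ |

We know of no earlier lower bound for this problem. Rowland et al. (2024) and Zhang et al. (2023) count samples from an unknown MDP with bounded rewards. Cai et al. (2026) show, again for bounded rewards, that smooth return densities can be represented more accurately in Cramér distance. The first column of the table agrees with the rates of Bakhvalov (1959) for integrating a Hölder function. For $\tau=1$ it also agrees with those of Kiefer (1957) and Novak (1992) for integrating a monotone function. The other columns arise from an interaction of heavy tails with discounting.

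The precise statement is in Section 2. In Section 3 we construct the hard MDPs. Their early rewards add up to a fine lattice, through which the fractional part of a late and very large reward becomes visible in the return density. The step from these examples to lower bounds is Bakhvalov's argument with hidden signs.

The matching algorithm is defined in Section 4. It uses a dyadic allocation of points, as is common in quantisation, and stratified sampling (Haber, 1966; Novak, 1992). Its analysis in Section 5 starts from a telescoping identity for Bellman operators of the kind used by Zhang et al. (2023). That a convolution structure can accelerate density estimation is known from Schick and Wefelmeyer (2007). Our additional ingredient is Proposition 9, which shows that the Bellman equation makes the local oscillations of a return density summable over the whole line.

Two limitations should be noted. The lower bounds apply to running time as well, but the upper bounds are sharp only for the number of evaluations. The remaining arithmetic is polynomial and has not been optimised. Also, our examples have a fixed number of states for a dense set of discount factors, and $\mathrm O(\log n)$ states for the others.

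### 1.1 Notations

We write $\mathcal L(X)$ for the law of $X$, and $F_\mu$, $F_\mu^{-1}$ for the CDF and QF of $\mu$. The variable $U$ is uniform on $[0,1]$. Summands in our constructions are independent. For a function $g$ and a scale $u>0$ let $g_u(x)=u^{-1}g(x/u)$. The triangular kernel is $\phi(x)=(1-|x|)_+$.

Constants $c$ may change from line to line and depend only on $\alpha,\tau$ and the discount factor $\gamma$. In the upper bounds they may also depend on the constant $K$ below. We write $x\asymp y$ if $y/c\le x\le cy$.

## 2 Return densities and their complexity

An MDP with a fixed policy consists of finite sets $\mathcal S$ and $\mathcal A$, transition probabilities $p$, a policy $\pi$, a discount factor $\gamma\in(0,1)$, and a reward distribution $\mu_e=\mathcal L(R_e)$ for each transition $e=(s,a,\bar s)$. Given the successive transitions $e^{(t)}$, the rewards $R^{(t)}$ are independent with laws $\mu_{e^{(t)}}$.

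Let $\eta_s^*$ be the law of the return $G_s=\sum_{t\ge0}\gamma^tR^{(t)}$ from state $s$. Then $\eta^*=\mathcal T\eta^*$, where the distributional Bellman operator is

$$\mathcal T_s\eta=\sum_{a,\bar s}\pi(a|s)\,p(\bar s|s,a)\,\mathcal L(R_{sa\bar s}+\gamma X_{\bar s}),\qquad \mathcal L(X_{\bar s})=\eta_{\bar s}.$$

Fix $\gamma$, $\alpha>0$, $\tau\in(0,1]$ and $K>0$. Let $\mathfrak M_d$ be the class of MDPs with $|\mathcal S|,|\mathcal A|\le d$ that satisfy

- **(M)** $\mathbb E|R_e|^\alpha\le K$ for all $e$,
- **(H)** every $\eta_s^*$ has a density $f_s^*$ with $|f_s^*(x)-f_s^*(y)|\le K|x-y|^\tau$ for all $x,y$.

**Definition 1.** An *algorithm with $n$ evaluations* knows everything except the reward distributions. It adaptively requests at most $n$ values $F_{\mu_e}(x)$ or $F^{-1}_{\mu_e}(u)$ and then outputs functions $\hat f_s$. Its error is

$$\sup_{\mathfrak M_d}\ \mathbb E\max_s\|\hat f_s-f_s^*\|_\infty.$$

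The infimum of this error over deterministic algorithms is $\mathrm{err}^{\rm det}(n,d)$. The infimum over randomised algorithms is $\mathrm{err}^{\rm ran}(n,d)$.

Put $\sigma=\alpha\wedge\tau$ and

$$\rho_{\rm det}=\frac{\tau}{1+\tau-\sigma},\qquad
\rho_{\rm ran}=\begin{cases}\sigma+\frac12,&\sigma\ge\tau-\frac12,\\[1mm] \dfrac{2\tau(1+\sigma)}{1+2\tau},&\sigma<\tau-\frac12.\end{cases}$$

**Theorem 2.** *Let $\star\in\{\rm det,ran\}$.*

*(a) There is $c=c(\alpha,\tau,\gamma)$ such that for $K\ge c$, $n\ge c$ and $d\ge c\log n$,*

$$\mathrm{err}^\star(n,d)\ge c^{-1}(\log n)^{-3/2}\,n^{-\rho_\star}.$$

*If $\gamma^{-l}$ is an integer for some $l\in\mathbb N$, then $d\ge8l$ suffices. For $\alpha\ge\tau$ the logarithmic factor can be omitted, and the bound holds already for rewards in $[0,3]$.*

*(b) There is $c=c(\alpha,\tau,\gamma,K)$ such that for all $n\ge3$ and $d\ge1$,*

$$\mathrm{err}^\star(n,d)\le c\,(d\log n)^c\,n^{-\rho_\star}.$$

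**Remark 3 (Comparison with GNS).** For $\beta<\alpha$, Section 5.1 of GNS reaches $\beta$-Wasserstein error $\varepsilon$ at cost $\mathrm O(\varepsilon^{-2h})$, where $h=\frac{1\vee\beta}{\beta}\frac{\alpha}{\alpha-\beta}$. Their Section 6.1 converts this into a density error of order $\varepsilon^{\frac{1\vee\beta}{1+\beta}\frac{\tau}{1+\tau}}$. The best choice, $\beta=\sqrt{1+\alpha}-1$, gives the exponent

$$\frac{\tau}{2(1+\tau)}\cdot\frac{\sqrt{1+\alpha}-1}{\sqrt{1+\alpha}+1}.$$

For $\alpha=\tau=1$ this is about $0.043$, whereas $\rho_{\rm det}=1$ and $\rho_{\rm ran}=3/2$. As $\alpha\to0$ it vanishes, whereas $\rho_{\rm det}\to\tau/(1+\tau)$.

## 3 Lower bounds

### 3.1 Hidden signs

Let $\mu^0$ have constant density $\varrho>0$ on some interval. Let $J_1,\dots,J_N$ be non-overlapping subintervals of length $\ell$, called *cells*. Put $\Lambda_i(r)=\frac\varrho2\operatorname{dist}(r,\mathbb R\setminus J_i)$, so that $\int\Lambda_i=\varrho\ell^2/8$. For $\omega\in\{-1,1\}^N$ define a distribution $\mu^\omega$ by

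$$F_{\mu^\omega}=F_{\mu^0}+\sum_i\omega_i\Lambda_i .$$

For bounded Lipschitz $H$, integration by parts gives

$$\int H\,\mathrm d\mu^\omega=\int H\,\mathrm d\mu^0-\sum_i\omega_i\int H'\Lambda_i.\tag{1}$$

Consider MDPs $\mathfrak{mdp}_\omega$ in which one reward has law $\mu^\omega$, up to a known scale factor, and nothing else depends on $\omega$.

**Lemma 4.** *Suppose that $N\ge2n$ and that some state has return density $f^0+\sum_i\omega_i\psi_i$. Suppose that the cells are partitioned into blocks of size $B$, and that each block has a point $x$ with $\psi_i(x)\ge\Delta>0$ for all $i$ in that block.*

*(a) If every $\mathfrak{mdp}_\omega$ lies in $\mathfrak M_d$, then $\mathrm{err}^{\rm det}(n,d)\ge\Delta B/2$.*

*(b) If a fraction at least $47/48$ of them lies in $\mathfrak M_d$, then $\mathrm{err}^{\rm ran}(n,d)\ge\Delta\sqrt B/96$.*

The proof is in Appendix A.1.

### 3.2 MDPs with comb-shaped returns

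The examples must satisfy (H) at every state, with a constant independent of $n$. We use the following construction with a single action.

Let $k$ be a sufficiently large integer and $w=\gamma^k$. Fix a variable $\zeta$ with a $C^\infty$ density supported in $[0,(1-\gamma)/4]$. Let $D_j$ be the sum of two uniform variables on $\{0,\dots,\lceil\gamma^{-j}\rceil-1\}$. An absorbing state $\dagger$ pays a copy of $\zeta$ at each step. State $0$ pays a reward $X$, to be chosen later, and moves to $\dagger$. The remaining states come in two versions.

- **Path model**, for arbitrary $\gamma$. State $j\in\{1,\dots,k\}$ pays $\gamma^jD_j$ and moves to $j-1$. The *top state* is $k$.
- **Loop model**, for $\gamma=1/b$ with an integer $b\ge4$. The top state pays $\gamma D_1+\gamma wU$. It moves to $0$ with probability $1/k$ and otherwise stays where it is.

Given that $X$ is paid at time $j$, the return has the form $Y_j+\gamma^jX$, where $Y_j$ is independent of $X$. Every return distribution except $\eta^*_\dagger$ is a mixture of these laws. Let $\lambda_j$ be the mixture weights at the top state, and put $\lambda=\lambda_k$. In the path model $\lambda=1$. In the loop model $\lambda_j\le1/k$ and $\lambda\ge1/(3k)$.

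All rewards other than $X$ lie in $[0,3]$. Hence the density $h_j$ of $Y_j$ is supported in $[0,C_1]$, where $C_1=3/(1-\gamma)$.

**Lemma 5.** *In both models the following holds.*

*(a) For $j\le k$ and $0\le l\le3$ we have $\|h_j^{(l)}\|_\infty\le c\gamma^{-jl}$, and $Y_j+\gamma^jU$ has a $c$-Lipschitz density. For $j>k$, which occurs only in the loop model, $h_j$ itself is $c$-Lipschitz.*

*(b) There are a constant $\theta\in(0,1]$ and a point $y$ such that $h_k'\ge\theta/w$ on the intervals $I_i=y-w(i+[0,\theta])$, for all integers $0\le i\le\theta/w$.*

*(c) On at least $1/(cw)$ of these intervals, $\sum_j\lambda_jh_j'\ge\lambda\theta/(2w)$.*

The proof is in Appendix A.2. Note that a $c$-Lipschitz probability density is bounded by a constant and hence satisfies (H). This applies in particular to the density at $\dagger$.

### 3.3 The case $\alpha\ge\tau$

Let $X$ be $0$ with probability $q=C_2w^\tau/\lambda$ and uniform on $[0,1]$ otherwise. Here $C_2$ is a large constant, and $q\le1$ for large $k$.

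For $j\le k$, Lemma 5(a) shows that $h_j$ is $\tau$-Hölder with constant $c\gamma^{-j\tau}$. Summing over the mixture weights, every return density is $\tau$-Hölder with constant at most $c+cq\lambda w^{-\tau}=c+cC_2$. By Lemma 5(c), the density $f$ at the top state satisfies

$$f'\ge\frac{q\lambda\theta}{2w}-c\ge w^{\tau-1}$$

on at least $1/(cw)$ of the intervals $I_i$, once $C_2$ is large enough. Choose $k$ with $w\asymp1/n$ so that there are at least $2n$ such intervals, and keep $2n$ of them.

Add a state that pays $\gamma X'$ and moves to the top state. Its return density is $x\mapsto\gamma^{-1}\mathbb E f(x/\gamma-X')$, which satisfies (H) whatever the law of $X'$. Let this law be $\mu^\omega$, where $\mu^0$ is uniform on $[0,2]$ and the cells are the intervals $y-I_i$. By (1),

$$\psi_i(\gamma y)=\gamma^{-1}\int f'(y-r)\Lambda_i(r)\,\mathrm dr\ge w^{\tau+1}/c .$$

Lemma 4, with one block of size $2n$, yields

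$$\mathrm{err}^{\rm det}\ge n^{-\tau}/c,\qquad \mathrm{err}^{\rm ran}\ge n^{-\tau-1/2}/c.\tag{2}$$

### 3.4 The case $\alpha<\tau$

Now the signs are hidden in the far tail of $X$. Let $P,Q\in\mathbb N$, $M=\lceil\theta/w\rceil$, $A=QM$ and $0<q\le A^{-\alpha}$. Fix an integer constant $C_3>C_1/((1-\gamma)\theta)$ and put

$$\mu^0=(1-q)\operatorname{Unif}[0,1]+q\operatorname{Unif}[C_3A,(C_3+1)A].$$

For $0\le v<Q$, form block $v$ by cutting each interval

$$C_3A+vM+i+[0,\theta],\qquad 0\le i<M,$$

into $P$ equal cells. There are $N=AP$ cells, and the blocks have size $B=MP$. With $\varepsilon=q/(AP^2)$ we have $\int\Lambda_i=\theta^2\varepsilon/8$. Let $\mathcal L(X)=\mu^\omega$. Then $\mathbb EX^\alpha\le1+(C_3+1)^\alpha$, so (M) holds.

By (1), replacing $\mu^0$ with $\mu^\omega$ changes the density of $Y_j+\gamma^jX$ by

$$\Psi_j=\sum_i\omega_i\psi_{j,i},\qquad \psi_{j,i}(x)=\gamma^j\int h_j'(x-\gamma^jr)\Lambda_i(r)\,\mathrm dr .$$

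*The signs are visible.* Let $x_v=y+w(C_3A+vM)$, and let $r$ lie in a cell of block $v$. Then $x_v-wr$ lies in one of the intervals of Lemma 5(b), and hence in $[0,C_1]$. For $j\ne k$,

$$|w-\gamma^j|\,r\ge(1-\gamma)wC_3A>C_1,$$

so $x_v-\gamma^jr$ lies outside the support of $h_j$. The coefficients $\psi_i=\sum_j\lambda_j\psi_{j,i}$ at the top state therefore satisfy

$$\psi_i(x_v)=\lambda\psi_{k,i}(x_v)\ge\lambda\varepsilon/c\qquad\text{for $i$ in block $v$}.\tag{3}$$

*A condition for (H).* Under $\mu^0$, the reward $X$ is an integer plus an independent copy of $U$. By Lemma 5(a), the unperturbed densities are then $c$-Lipschitz. So are the perturbed densities for $j>k$. Since $\min\{w^\tau,w^{\tau-1}\delta\}\le\delta^\tau$ for all $\delta>0$, assumption (H) follows from

$$\|\Psi_j^{(l)}\|_\infty\le cw^{\tau-l}\qquad(j\le k,\ l=0,1).\tag{4}$$

For $j\le k$, Lemma 5(a) and the bound on the support of $h_j$ give

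$$\|\psi_{j,i}^{(l)}\|_\infty\le c\varepsilon w^{-l}\quad(l\le2),\qquad \#\{i:x\in\operatorname{supp}\psi_{j,i}\}\le cP/w\quad(x\in\mathbb R).\tag{5}$$

*Deterministic algorithms.* Take $Q=1$, $q=A^{-\alpha}$ and $P=\lceil w^{\alpha-\tau}\rceil$. Then $\varepsilon P/w\asymp w^\tau$, so (5) implies (4) for every $\omega$. Since $N\asymp w^{-(1+\tau-\alpha)}$, we can choose $k$ with $2n\le N\le cn$. Lemma 4(a) and (3) give

$$\mathrm{err}^{\rm det}\ge\lambda\varepsilon MP/c\asymp\lambda w^\tau\asymp\lambda n^{-\rho_{\rm det}}.\tag{6}$$

*Randomised algorithms.* Put $\xi=\min\{1,\frac{2+2\alpha}{1+2\tau}\}$ and choose $k$ with $w\asymp n^{-\xi}$. Take $P=1$, $Q=\lceil2n/M\rceil$ and $q=A^{-\alpha}/\sqrt{\log n}$. Then $2n\le N=A\le cn$ and $\varepsilon\asymp n^{-1-\alpha}/\sqrt{\log n}$.

All $\Psi_j$ are supported in $[0,cn]$. Apply Hoeffding's inequality, using (5), to $\Psi_j$ and $\Psi_j'$ on a grid of mesh $w^2$ in this interval. The grid has at most $cn^3$ points. By (5), $\Psi_j^{(l)}$ changes by at most $c\varepsilon w^{-l}$ between neighbouring grid points. A union bound shows that, for a fraction at least $47/48$ of all $\omega$,

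$$\|\Psi_j^{(l)}\|_\infty\le c\varepsilon w^{-1/2-l}\sqrt{\log n}\le cn^{-1-\alpha}w^{-1/2-l}\le cw^{\tau-l}$$

for all $j\le k$ and $l=0,1$. The last step uses $\xi(\tau+\frac12)\le1+\alpha$. This is (4). Since $1+\alpha-\xi/2=\rho_{\rm ran}$, Lemma 4(b) gives

$$\mathrm{err}^{\rm ran}\ge\lambda\varepsilon\sqrt M/c\asymp\lambda\,n^{-\rho_{\rm ran}}/\sqrt{\log n}.\tag{7}$$

**Proof of Theorem 2(a).** In all cases $k\asymp\log n$. The path model has at most $k+3$ states, so (2), (6) and (7) prove the claim for $d\ge c\log n$.

If $\gamma^{-l}$ is an integer, then $\gamma^{-2l}\ge4$. Build the loop model for the discount factor $\gamma^{2l}$. It has at most four states and $\lambda\ge1/(c\log n)$. In front of each state, insert a chain of $2l-1$ states with zero reward, through which all incoming transitions are routed. Under the discount factor $\gamma$, the original states keep their returns. The new states have returns $\gamma^iG_s$ with $i<2l$, so (H) persists with a larger constant. ∎

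## 4 A DDP algorithm with stratified rewards

Since $\sigma\le1$, assumptions (M) and (H) imply

$$\mathbb E|R_e|^\sigma\le c,\qquad \mathbb E|G_s|^\sigma\le c,\qquad \|f_s^*\|_\infty\le c_0,\tag{8}$$

where $c_0$ depends only on $K$ and $\tau$.

Fix a resolution $m\ge3$ and let $J=\lceil(2/\sigma)\log_2m\rceil$. The *shells* are the interval $(-1,1]$, of size $A=1$, and the intervals $(2^{j-1},2^j]$ and $(-2^j,-2^{j-1}]$, of size $A=2^j$, for $1\le j\le J$.

Let $\mu$ be a reward distribution with CDF $F$. For a shell $(x',x'']$, evaluate $F$ at $m+1$ equidistant points from $x'$ to $x''$. Cut $(F(x'),F(x'')]$ at these values, and also at the points dividing it into $m$ equal parts. This produces at most $2m$ *strata* per shell.

Let $q_i$ be the length of stratum $i$, and let $E_i$ be the smallest closed interval containing its image under $F^{-1}$. The intervals $E_i$ do not overlap and lie in the closure of their shell. Moreover,

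$$q_i\le cA^{-\sigma}/m,\qquad |E_i|\le2A/m.\tag{9}$$

The mass $q_0$ outside all shells is at most $cm^{-2}$. Define

$$\hat\mu=q_0\delta_0+\sum_{i\ge1}q_i\,\delta_{F^{-1}(U_i)}.$$

In the deterministic version, $U_i$ is the midpoint of stratum $i$. In the randomised version, the $U_i$ are independent and uniform on their strata.

**Definition 6 (Stratified DDP).** Let $\rho=\rho_\star$. Let $k$ be minimal such that $w=\gamma^k$ satisfies $w^\tau\le m^{-\rho}$. Let $T$ be minimal with $w^{-1}(\gamma^T/w)^\sigma\le m^{-2}$.

1. For each $t<T$ and each $e$, construct $\hat\mu_{t,e}$ from $\mu_e$ as above. The randomised version uses fresh randomness each time.
2. Compute $\hat\eta=\hat{\mathcal T}_0\hat{\mathcal T}_1\cdots\hat{\mathcal T}_{T-1}\delta_0$, where $\hat{\mathcal T}_t$ is the Bellman operator with reward distributions $\hat\mu_{t,e}$.
3. Output $\hat f_s=\min\{c_0,\hat\eta_s*\phi_w\}$.

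We have $J,k,T\le c\log m$, so the algorithm uses at most $cd^3m\log^2m$ evaluations. Step 2 takes polynomial time if each iterate is rounded to a grid of mesh $(1-\gamma)w^2m^{-2}$. Such rounding changes the output by at most $m^{-2}$, and we ignore it below.

The analysis will involve Lipschitz functions $H$ that satisfy, for some $\Gamma>0$ and $L\in(0,1]$,

$$\|H\|_\infty\le\Gamma,\quad |H(r)-H(r')|\le\Gamma|r-r'|^\sigma,\quad \|H'\|_\infty\le\Gamma L^{\sigma-1},\quad \|H'\|_1\le\Gamma L^\sigma/w.\tag{10}$$

**Lemma 7.** *Let $H$ satisfy (10), and let $o_i$ be its oscillation on $E_i$. With the respective choices of $w$ from Definition 6,*

$$\sum_{i\ge1}q_io_i\le c\,\Gamma m^{-\rho_{\rm det}}\log m,\qquad \sum_{i\ge1}q_i^2o_i^2\le c\,\Gamma^2m^{-2\rho_{\rm ran}}\log m.$$

The proof is in Appendix A.3.

## 5 Bounding the approximation error

In this section $x\lesssim y$ means $x\le c(d\log m)^cy$.

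### 5.1 Summable oscillations

An error made at time $t$ is compressed by the factor $\gamma^t$ and then convolved with the law of the earlier rewards. Errors at distant locations can thereby add up, as they do in Section 3.4. We control this with the Wiener amalgam norm

$$\|g\|_W=\int g^\sharp,\qquad g^\sharp(x)=\sup_{|z|<1}|g(x+z)|.$$

It dominates $\|g\|_1$, is monotone in $|g|$, and satisfies $\|\nu*g\|_W\le\nu(\mathbb R)\|g\|_W$ for finite measures $\nu$. The following is proved in Appendix A.4.

**Lemma 8.** *Let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $\|\cdot\|_W$. Suppose that $\mathbb E[|Y-Z|^\sigma\mid Z]\le cu^\sigma$, that $0\le\nu\le\mathcal L(Z)$, and that $v\in[\gamma u,u]$. Then*

$$\|\nu*g_v\|\le c\,\|\mathcal L(Y)*\phi_u\|\,\|g\|_W.$$

For a kernel $\kappa$ put $V_j(\kappa)=\max_s\|f_s^**\kappa_{\gamma^j}\|_W$.

**Proposition 9.** *For $0\le j\le k$,*

$$V_j(\phi)\lesssim1,\qquad V_j(\phi')\lesssim\gamma^{j\sigma},\qquad V_j(\phi_\gamma-\phi)\lesssim\gamma^{j\sigma}.$$

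**Proof.** Let $\kappa$ be one of the three kernels. Each is bounded and supported in $[-1,1]$, so $V_j(\kappa)\le c\gamma^{-j}$.

Fix $s$, $j$ and $A\ge1$. Write $G_s=\sum_{t=0}^j\gamma^tX_t$, where $X_t=R^{(t)}$ for $t<j$ and $X_j$ is the return from time $j$ on. Put $Z_t=\sum_{i<t}\gamma^iR^{(i)}$. Split $\eta_s^*$ according to the first $t\le j$ with $\gamma^t|X_t|>A$.

The part on which there is no such $t$ contributes nothing to $\eta_s^**\kappa_{\gamma^j}$ outside $I=[-(j+2)A,(j+2)A]$.

For $t<j$, split further according to $e^{(t)}=e$, and let $\bar s$ be the endpoint of $e$. By the Markov property this part equals $\nu*\beta*(f^*_{\bar s})_{\gamma^{t+1}}$. Here $\nu\le\mathcal L(Z_t)$, and $\beta$ is the restriction of $\mathcal L(\gamma^tR_e)$ to $\{|x|>A\}$. By (8), $\beta$ has mass at most $c(\gamma^t/A)^\sigma$. Apply Lemma 8 with $Z=Z_t$, $Y=G_s$, $u=\gamma^t$ and $v=\gamma^{t+1}$. The convolution of this part with $\kappa_{\gamma^j}$ then has $W$-norm at most

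$$c(\gamma^t/A)^\sigma\,V_t(\phi)\,V_{j-t-1}(\kappa).$$

For $t=j$, split according to the state at time $j$. These parts have the form $\nu*\beta$, with the same bounds on $\nu$ and $\beta$. Lemma 8 with $u=v=\gamma^j$ gives the same estimate if we set $V_{-1}(\kappa)=1$.

Using the supremum norm on $I$ and these estimates outside $I$, we obtain

$$V_j(\kappa)\le c(j+1)A\max_s\|f_s^**\kappa_{\gamma^j}\|_\infty+cd^3A^{-\sigma}\sum_{t=0}^j\gamma^{t\sigma}V_t(\phi)V_{j-t-1}(\kappa).\tag{11}$$

Suppose now that, for some $\delta\in[0,1]$, $\chi\in[-1,\sigma-\delta]$ and $\Theta\lesssim1$,

$$V_t(\phi)\le\Theta\gamma^{-\delta t},\qquad \max_s\|f_s^**\kappa_{\gamma^t}\|_\infty\le c\gamma^{\chi t}\qquad(0\le t\le k).$$

By (11), the finite number $\bar V=\max_{-1\le j\le k}\gamma^{-\chi j}V_j(\kappa)$ satisfies

$$\bar V\le c(k+1)A+cd^3(k+1)\Theta A^{-\sigma}\,\bar V.$$

Choose $A\lesssim1$ so that the coefficient of $\bar V$ on the right is at most $1/2$. It follows that $V_j(\kappa)\lesssim\gamma^{\chi j}$ for all $j\le k$.

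Apply this first to $\kappa=\phi$ and $\chi=-(\delta-\sigma)_+$, which is allowed by (8). It improves the exponent $\delta$ to $(\delta-\sigma)_+$. Starting from the trivial value $\delta=1$, we reach $\delta=0$ after $\lceil1/\sigma\rceil$ applications. This proves the first claim.

The other two kernels have integral zero. Hence (H) gives $\|f_s^**\kappa_{\gamma^t}\|_\infty\le c\gamma^{t\tau}\le c\gamma^{t\sigma}$, and we may take $\delta=0$ and $\chi=\sigma$. ∎

### 5.2 Replacing one reward at a time

Define

$$f_s^{[t]}=(\hat{\mathcal T}_0\cdots\hat{\mathcal T}_{t-1}\eta^*)_s*\phi_w,\qquad 0\le t\le T.$$

Fix $s$, $t<T$ and the discretisations for the times before $t$. Let $\hat Z_t$ be the discounted sum of the first $t$ rewards, started in $s$, when the reward at time $i$ has law $\hat\mu_{i,e^{(i)}}$. Put $\nu_e=\mathbb P[\hat Z_t\in\cdot\,,\ e^{(t)}=e]$, and let $\bar s$ denote the endpoint of $e$. Since $\eta^*=\mathcal T\eta^*$,

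$$f_s^{[t+1]}(x)-f_s^{[t]}(x)=\sum_e\int H_{e,x}\,\mathrm d(\hat\mu_{t,e}-\mu_e),\tag{12}$$

where

$$H_{e,x}(r)=\big(\nu_e*(f^*_{\bar s})_{\gamma^{t+1}}*\phi_w\big)(x-\gamma^tr).$$

**Lemma 10.** *If $\|f_s^{[t]}\|_\infty\le c_0+1$, then every $H=H_{e,x}$ satisfies (10) with $L=\gamma^{(k-t-1)_+}$ and $\Gamma\lesssim1$.*

**Proof.** The function $f_s^{[t]}$ is the density of $Y=\hat Z_t+\gamma^tG+w\Phi$. Here $G$ is a true return from the state at time $t$, and $\Phi$ is independent with density $\phi$. With $u=\gamma^{t\wedge k}$, Lemma 8 and (8) give

$$\|\nu_e*g_v\|_\infty\le c\|g\|_W\qquad\text{for }v\in[\gamma u,u].\tag{13}$$

Suppose that $t\ge k$. Apply (13) with $v=w$ to $g=\phi$ and $g=\phi'$. This gives $\|H\|_\infty\le c$ and $\|H'\|_\infty\le c\gamma^t/w\le c$. Also $\|H'\|_1\le2/w$. Thus (10) holds with $L=1$.

Suppose that $t<k$. For $0\le j\le k-t-1$ put

$$H^j(r)=\big(\nu_e*(f^*_{\bar s}*\phi_{\gamma^j})_{\gamma^{t+1}}\big)(x-\gamma^tr),$$

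so that $H=H^{k-t-1}$. By (13) and Proposition 9,

$$\|H^j\|_\infty\lesssim1,\qquad \|(H^j)'\|_\infty\le c\gamma^{-j}V_j(\phi')\lesssim\gamma^{j(\sigma-1)},\qquad \|H^{j+1}-H^j\|_\infty\lesssim\gamma^{j\sigma}.$$

Moreover, $\|H'\|_1\le w^{-1}V_{k-t-1}(\phi')\lesssim L^\sigma/w$.

It remains to check the Hölder bound. It follows from the derivative bound if $|r-r'|\le L$, and from boundedness if $|r-r'|>1$. Otherwise choose $j$ with $\gamma^{j+1}<|r-r'|\le\gamma^j$. Then

$$|H(r)-H(r')|\le2\|H-H^j\|_\infty+\|(H^j)'\|_\infty|r-r'|\lesssim\gamma^{j\sigma}\le c|r-r'|^\sigma.\qquad∎$$

**Proof of Theorem 2(b).** By (H), (8) and the inequality $|\phi_w(x)-\phi_w(x')|\le w^{-1}(|x-x'|/w)^\sigma$,

$$\|f_s^{[0]}-f_s^*\|_\infty\le Km^{-\rho},\qquad \|f_s^{[T]}-\hat\eta_s*\phi_w\|_\infty\le cm^{-2}.\tag{14}$$

We claim that there is a non-random $\Delta\lesssim m^{-\rho}$ such that, whenever $\max_s\|f_s^{[t]}\|_\infty\le c_0+1$,

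$$\max_s\|f_s^{[t+1]}-f_s^{[t]}\|_\infty\le\Delta.\tag{15}$$

In the randomised version, the claim is that (15) holds with probability at least $1-m^{-2}/T$, conditionally on the earlier discretisations.

Consider one integral in (12). By Lemma 10, the mass outside the shells contributes at most $2q_0\Gamma\lesssim m^{-2}$. This is small enough because $\rho\le3/2$. The strata contribute

$$\Sigma(x)=\sum_{i\ge1}q_i\big(H_{e,x}(F_{\mu_e}^{-1}(U_i))-\bar H_i(x)\big),$$

where $\bar H_i(x)$ is the average of $H_{e,x}\circ F_{\mu_e}^{-1}$ over stratum $i$. In the deterministic version $|\Sigma(x)|\le\sum_iq_io_i$, and Lemma 7 proves (15).

In the randomised version, the summands are independent and centred, with ranges of length at most $q_io_i$. The function $\Sigma$ is $2w^{-2}$-Lipschitz. For $|r|\le2^J$ we have $|\hat Z_t+\gamma^tr|\le2^J/(1-\gamma)$, and therefore

$$0\le H_{e,x}(r)\le w^{-1}\,\mathbb P\big[|G_{\bar s}|\ge|x|-1-2^J/(1-\gamma)\big].$$

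By (8), $|\Sigma(x)|\le m^{-2}$ for $|x|\ge m^c$. It thus suffices to control $\Sigma$ on a grid whose size is polynomial in $m$. Hoeffding's inequality, Lemma 7 and a union bound over the grid, $s$ and $e$ prove (15).

The error of the algorithm never exceeds $c_0$. If $T\Delta>1$, it is therefore at most $c_0T\Delta\lesssim m^{-\rho}$.

If $T\Delta\le1$, we use $\|f_s^{[0]}\|_\infty\le c_0$ and induction to obtain (15) for all $t<T$, outside an event of probability at most $m^{-2}$. Together with (14), this gives an expected error $\lesssim m^{-\rho}$.

Finally take $m=\lfloor n/(cd^3\log^2n)\rfloor$. If this is less than $3$, the zero output already satisfies the stated bound. ∎

## Appendix A

### A.1 Proof of Lemma 4

At the endpoints of the cells, $F_{\mu^\omega}$ agrees with $F_{\mu^0}$. So $F_{\mu^\omega}(x)$ depends on $\omega_i$ only if $x$ is interior to $J_i$. Likewise, $F^{-1}_{\mu^\omega}(u)$ depends on $\omega_i$ only if $u$ is interior to $F_{\mu^0}(J_i)$. Once its internal randomness is fixed, an algorithm can therefore be simulated by a decision tree that reads at most $n\le N/2$ signs.

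At each leaf, some block has at least $B/2$ unread signs. At the point $x$ of that block, the signed error is $z+S$, where $z$ is determined by the leaf and

$$S=\sum_{i\text{ unread}}\omega_i\psi_i(x).$$

Since $S$ takes both values $\pm\sum_{i\text{ unread}}|\psi_i(x)|$, part (a) follows.

For (b), let $\omega$ be uniform. Given the leaf, the unread signs are independent and uniform. Thus $\mathbb ES^2\ge\Delta^2B/2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\mathbb P[|S|\ge\Delta\sqrt B/2]\ge1/12$. By symmetry, $|z+S|\ge\Delta\sqrt B/2$ with probability at least $1/24$.

With probability at least $1/48$, this event occurs and $\mathfrak{mdp}_\omega\in\mathfrak M_d$. Averaging over the internal randomness proves (b). ∎

### A.2 Proof of Lemma 5

Bounds on a density or mass function, and on its derivatives or differences, are preserved when an independent variable is added. The law of $D_j$ is triangular, with

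$$\mathbb P[D_j=i]\le\gamma^j,\qquad |\mathbb P[D_j=i]-\mathbb P[D_j=i-1]|\le\gamma^{2j}.\tag{16}$$

For $j\le k$ we have $Y_j=\gamma^j(M_j+N_j)$ with independent $M_j$ and $N_j$. In the path model, $M_j=D_1+\dots+D_j$ and $N_j=\gamma G_\dagger$. In the loop model, the expansion in base $b$ shows that $M_j$ has the law of $D_j$, and

$$N_j=\gamma G_\dagger+\gamma^{k-j+1}\sum_{i<j}\gamma^iU_i,\tag{17}$$

where the $U_i$ are independent copies of $U$. For $j\le k$ this is at most $\frac1{16}+\frac13$.

In both models, $M_j$ is integer-valued and satisfies (16). The variable $N_j$ has a smooth density $n_j$ supported in $[0,1/2]$. Since $\gamma\zeta$ is a summand of $N_j$, this density and its first three derivatives are bounded by $c$. Consequently,

$$h_j(\gamma^j(i+z))=\gamma^{-j}\,\mathbb P[M_j=i]\,n_j(z),\qquad i\in\mathbb Z,\ z\in[0,1).\tag{18}$$

(a) The derivative bounds follow from (16) and (18). Let $g$ be the density of $\gamma\zeta$. The density of $\gamma^j(D_j+U+\gamma\zeta)$ has derivative

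$$\gamma^{-2j}\sum_i\big(\mathbb P[D_j=i]-\mathbb P[D_j=i-1]\big)\,g(\gamma^{-j}x-i).$$

By (16) this is bounded by $\|g\|_\infty$, because the translates of $g$ have disjoint supports. For $j\le k$, the variable $\gamma^j(D_j+U+\gamma\zeta)$ is an independent summand of $Y_j+\gamma^jU$.

For $j>k$, the representation with (17) remains valid. Its term $b^{j-k-1}U_0$ is an integer plus an independent copy of $U$. Hence the same variable is an independent summand of $Y_j$ itself.

(b) Since $0\le M_k\le C_1/w$, some $i_0$ has $\mathbb P[M_k=i_0]\ge w/(C_1+1)$. Let $\theta\le1/(2C_1+2)$. By (16), $\mathbb P[M_k=i_0-i]\ge\theta w$ for $0\le i\le\theta/w$.

The density $n_k$ vanishes at $0$ and reaches the value $2$ in $[0,1/2]$. Thus $n_k'(z_0)\ge4$ for some $z_0$. Since $|n_k''|\le c$, we have $n_k'\ge1$ on $[z_0-\theta,z_0]$ if the constant $\theta$ is small enough. Now (18) gives the claim with $y=w(i_0+z_0)$.

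(c) In the path model this follows from (b). In the loop model, fix a large constant $j_0$ and keep the intervals with $i_0-i\equiv-1\pmod{b^{j_0}}$. For large $k$ there are at least $1/(cw)$ of them.

Let $x$ lie in such an interval. For $k-j_0\le j<k$, the fractional part of $\gamma^{-j}x$ is at least $3/4$, so $h_j'(x)=0$ by (18). By (a), the remaining indices $j\ne k$ contribute at most

$$\sum_{j<k-j_0}\lambda_j\|h_j'\|_\infty+\sum_{j>k}\lambda_j\|h_j'\|_\infty\le\frac{c\gamma^{j_0}}{kw}+c.$$

Since $\lambda\ge1/(3k)$ and $kw\to0$, this is at most $\lambda\theta/(2w)$ when $j_0$ and then $k$ are large enough. ∎

### A.3 Proof of Lemma 7

There are at most $c\log m$ shells, so it suffices to treat one shell of size $A$. We may assume $\Gamma=1$. Since the intervals $E_i$ do not overlap,

$$\sum_io_i\le\min\{2AL^{\sigma-1},L^\sigma/w\}\le(2AL^{\sigma-1})^\sigma(L^\sigma/w)^{1-\sigma}=(2A)^\sigma w^{\sigma-1}.$$

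By (9), $\sum_iq_io_i\le cw^{\sigma-1}/m$. For $w\asymp m^{-1/(1+\tau-\sigma)}$ this is at most $cm^{-\rho_{\rm det}}$.

For the second claim put $\ell=2A/m$. The Hölder bound $o_i\le\ell^\sigma$ and (9) give $\sum_iq_i^2o_i^2\le cm^{-1-2\sigma}$. This settles the case $\sigma\ge\tau-\frac12$.

Otherwise $\sigma<\frac12$. Distinguishing $\ell\ge L$ from $\ell<L$, we find

$$o_i\le\min\{\ell^\sigma,L^{\sigma-1}\ell\}\le\ell^{2\sigma}L^{-\sigma}.$$

Together with $\sum_io_i\le L^\sigma/w$, this gives

$$\sum_iq_i^2o_i^2\le cA^{-2\sigma}m^{-2}\ell^{2\sigma}/w\le cm^{-2-2\sigma}/w.$$

For $w\asymp m^{-(2+2\sigma)/(1+2\tau)}$ this is at most $cm^{-2\rho_{\rm ran}}$. ∎

### A.4 Proof of Lemma 8

We have $|g|\le\phi*g^\sharp$, and hence $|\nu*g_v|\le\mathcal L(Z)*\phi_v*(g^\sharp)_v$. For either norm this gives

$$\|\nu*g_v\|\le\|\mathcal L(Z)*\phi_v\|\,\|g\|_W.$$

By Markov's inequality there is an integer $l\le c$ with $\mathbb P[|Y-Z|\le(l-1)u\mid Z]\ge1/2$. Since $\sum_{|j|\le l}\phi(\cdot+j)=1$ on $[-l,l]$,

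$$(\mathcal L(Z)*\phi_v)(x)\le\frac{\mathbb P[|Z-x|\le u]}{v}\le\frac{2\,\mathbb P[|Y-x|\le lu]}{v}\le\frac2\gamma\sum_{|j|\le l}(\mathcal L(Y)*\phi_u)(x+ju).$$

Both norms are translation invariant, and the claim follows. ∎
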